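# On the worst-case probability of a spurious trend in the case of reversible Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary but strongly autocorrelated time series can closely resemble a deterministic trend. We determine how probable this is in the worst case when the series is observed from a stationary reversible Markov chain. No mixing, moment or Gaussian assumption is made. Let the series have length $n$, each value being computed from $q$ consecutive states. The largest probability that its squared correlation with a non-constant $C^1$ curve $\mu$ exceeds $1-\varepsilon$ is $\exp\{-(\kappa(\mu)+o(1))/\sqrt\varepsilon\}$, as $\varepsilon\to0$ with $q=o(n\sqrt\varepsilon)$. The constant $\kappa(\mu)$ is explicit. For a straight line it equals $\sqrt3$, and the Gaussian random walk attains it. For $q=1$ we deduce a trend test with the optimal error exponent against linear trends in Gaussian AR(1) noise, in an asymptotic regime where the trend is at least one standard deviation per correlation time. For the Mann-Kendall tau and $q=1$, we show that the random walk is the worst case up to a factor $2.6$ in the tail exponent, and that $(1-1/n)|\tau_n|>0.91$ is significant at the 5% level for every $n$.

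## 1. Introduction

Most trend tests measure the association between a time series and time, either through the Mann-Kendall tau [Man45] or through least squares. Autocorrelation inflates both statistics. The usual remedy is to correct their variance [HR98], and a studentized Mann-Kendall test is asymptotically valid under summable $\beta$-mixing [RT24]. Limit laws are also available for random walks [DP88, XZ26], as are tests that tolerate a unit root [Vog98]. These results concern a given limiting process, and they need not hold uniformly over a class of processes [PP19].

Gamot, Thibeau-Sutre and Van Dooren [GTV25] showed where the Gaussian approximation stops. When an autoregressive (AR(1)) or simple moving average (SMA) process is upsampled, the variance of the Mann-Kendall tau does not vanish, so the normalized statistic is not asymptotically Gaussian. Their computation also shows that the effect saturates. However long the averaging window, the limiting variance stays at $17/72$, its value for a random walk. Is the random walk then the worst that autocorrelation can do? If it is, a trend can be assessed without estimating the correlation time at all.

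We study this question for stationary reversible Markov chains, the standard model of fluctuations at equilibrium. The closest earlier work is that of Chikina, Frieze and Pegden [CFP17], who introduced significance tests that use reversibility in place of mixing. Their test concerns the rank of one state in a trajectory, and its $p$-values are at best of order $n^{-1/2}$. Gaussian bounds on the displacement of a reversible process in terms of its step sizes are classical [Car85, LZ88]. Those bounds do not answer our question, because a good fit puts no useful constraint on the steps.

For the least-squares correlation with time, we prove that the answer is yes at the exponential scale, with the exact constant. In terms of the ordinary $t$-statistic of the slope, the worst-case $p$-value over all functions of stationary reversible chains is
$$\exp\{-(\sqrt3+o(1))\,|t|/\sqrt n\}\qquad\text{for }\sqrt n\ll|t|\ll n^{3/2},$$
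and this is also the $p$-value of the Gaussian random walk.

Section 2 describes the processes considered. Section 3 gives the key entropy inequality and the exact exponent for every smooth trend shape. Section 4 turns to testing. It identifies the optimal error exponent for steep trends in AR(1) noise and gives finite-sample critical values for the Mann-Kendall tau. For that statistic we obtain the right order of the exponent, but not its constant.

## 2. Assumptions and examples

Let $X_1,\dots,X_n$ be real random variables with empirical mean $\bar X$. For $\mu:[0,1]\to\mathbb R$, let $r_n(\mu)$ be the Pearson correlation between $(X_i)$ and $(\mu(i/n))$. We write $r_n$ when $\mu(t)=t$, and define
$$A_n=\sqrt{\frac{3r_n^2}{1-r_n^2}},\qquad B_n=\frac6n\,\frac{\sum_i(X_i-\bar X)^2}{\sum_i(X_{i+1}-X_i)^2},\qquad \tau_n=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(X_j-X_i).$$
Ratios $0/0$ are set to $0$. The statistic $A_n=|t|\sqrt{3/(n-2)}$ measures the quality of the linear fit. The statistic $B_n$, a multiple of the inverse von Neumann ratio, measures smoothness.

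**Assumption 1 (Reversibility).** There are a stationary Markov chain $(Z_i)$ on a standard Borel space and a measurable function $f$ such that $(Z_1,Z_2)$ has the same law as $(Z_2,Z_1)$ and
$$X_i=f(Z_i,\dots,Z_{i+q-1}),\qquad 1\le i\le n .$$

We denote by $\mathcal R_{n,q}$ the set of laws of such series, by $\pi$ the law of $Z_1$, and by $\Pi$ the transition kernel. The chain is not observed. It need not be ergodic, and both it and $f$ may depend on $n$.

**Example 1 (AR(1) and other equilibrium fluctuations).** A stationary Gaussian AR(1) process belongs to $\mathcal R_{n,1}$ for every lag-1 autocorrelation $k\in(-1,1)$. As in [GTV25], we put $k_{\rm tot}=k^{n-1}$. Regularly sampled stationary gradient diffusions also belong to $\mathcal R_{n,1}$, whatever their number of stable states. The class is preserved by pointwise transformations, by independent sums and by i.i.d. observation noise.

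**Example 2 (SMA and rolling indicators).** Any statistic computed over rolling windows of length $q$ from a series as in Example 1 belongs to $\mathcal R_{n,q}$. This covers the SMA and ARMA processes of [GTV25]. It also covers the rolling variance and rolling autocorrelation used as early warning signals [Dak+12].

**Example 3 (Random walk).** A Gaussian random walk taken modulo $M$, with a uniform starting point, is a stationary reversible chain. Letting $M\to\infty$ shows that any bound over $\mathcal R_{n,1}$ for a location-invariant event also holds for the Gaussian random walk on $\mathbb R$. Up to location and scale, this walk is the limit of the AR(1) process as $k_{\rm tot}\to1$. It also has the increments of the Gaussian SMA process with $q\ge n-1$.

Stationarity alone gives no bound. If $G_1,G_2$ are independent standard Gaussian variables, then $X_i=G_1\cos(\vartheta i)+G_2\sin(\vartheta i)$ is stationary, and both $r_n^2$ and $|\tau_n|$ tend to $1$ almost surely as $\vartheta\to0$.

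## 3. Asymptotic probability of a spurious trend for reversible processes

A series that follows a trend acts as a clock, since the time can be read from its value. The key lemma says that a reversible chain must pay a relative entropy of about $1/(2\sigma)$ per step to show the time with root mean square error $\sigma$. Proofs are given in Appendix A.

Let $P$ be the law of $(Z_1,\dots,Z_{n+q-1})$, and let $Q$ be a probability law with bounded density with respect to $P$. Write $H$ for the relative entropy of $Q$ with respect to $P$. Write $H_i$, $H_{i,i+1}$, $H_{\le i}$ and $H_{\ge i}$ for the relative entropies of the indicated marginals, and put
$$J_i=H_{i,i+1}-\tfrac12(H_i+H_{i+1})\ge0 .$$
By the Markov property and convexity, $H_{\le i+1}-H_{\le i}\ge H_{i,i+1}-H_i$. The same holds in reversed time. Summing and averaging gives, for $u<u'$,
$$H-\tfrac12(H_{\le u}+H_{\ge u'})\ \ge\ \sum_{i=u}^{u'-1}J_i. \tag{1}$$
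Below, $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function.

**Lemma 1 (Cost of keeping time).** *Consider the indices $i_0\le i\le i_0+m$, where $m\ge1$. Under $Q$, possibly on a larger probability space, let $\Theta_i,\Theta_i'$ be real random variables such that the conditional law of $\Theta'_i$ given $Z_i=z$ does not depend on $i$. Put*
$$\sigma^2=\frac1{m+1}\sum_i\mathbb E_Q(\Theta_i-i)^2,\qquad \chi=\frac1{m+1}\sum_iQ(\Theta_i\ne\Theta'_i).$$
*Let $\theta$ be a function such that the $\theta(Z_i)$ are square integrable under $Q$, and put*
$$D=\mathbb E_Q[\theta(Z_{i_0+m})-\theta(Z_{i_0})],\qquad \Gamma=\sum_{i=i_0}^{i_0+m-1}\mathbb E_Q[\theta(Z_{i+1})-\theta(Z_i)]^2 .$$
*Then, for all $\delta,K>0$ and $\lambda\in[0,1]$,*
$$\sum_{i=i_0}^{i_0+m-1}J_i\ \ge\ \lambda\,\frac{\omega\,(m+1)}{2\sqrt{\sigma^2+\delta^2}}+(1-\lambda^2)\frac{D^2}{2\Gamma}-\frac m{4\delta^2}-K-1, \tag{2}$$
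*where $\omega=\big(e^{-1/(8\delta^2)}-e^{-K^2/4}\big)_+^2\,\big(1-2\chi/\Phi(-K)\big)_+^{3/2}$.*

The basic case is $\Theta_i=\Theta_i'=\theta(Z_i)$, so that $\chi=0$. The general case is only needed for rolling windows. Taking for $Q$ a conditional law, we obtain the finite-sample bound
$$\sup_{\mathcal R_{n,1}}\mathbb P\Big(\frac1n\sum_i(X_i-i)^2\le\sigma^2\Big)\le\exp\Big(-\frac{\omega n}{2\sqrt{\sigma^2+\delta^2}}+\frac n{4\delta^2}+K+1\Big).$$
Relations between the precision of a stochastic clock and an entropic cost are studied in statistical physics [BS16]. There the cost is the dissipation of a driven system. Here it is the improbability of an equilibrium fluctuation.

Our main theorem allows any smooth shape, with intercept and amplitude fitted to the data.

**Theorem 1 (Exact worst case).** *Let $\mu\in C^1[0,1]$ be non-constant, let $s(\mu)^2=\int_0^1\mu^2-(\int_0^1\mu)^2$, and put*
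$$\kappa(\mu)=\frac1{2s(\mu)}\Big(\int_0^1|\mu'(t)|^{2/3}\,dt\Big)^{3/2}.$$
*If $n\to\infty$, $\varepsilon\to0$ and $1\le q=o(n\sqrt\varepsilon)$, then*
$$\sqrt\varepsilon\,\log\sup_{\mathcal R_{n,q}}\mathbb P\big(r_n(\mu)^2\ge1-\varepsilon\big)\longrightarrow-\kappa(\mu).$$
*The limit is unchanged if the supremum is restricted to $C^1$ functions of Gaussian random walks on circles.*

For $\mu(t)=t$ we have $\kappa=\sqrt3$. In this case no transformation of the walk is needed. When $q=1$, the walk also remains extremal once smoothness is taken into account. For $a>0$ and $b\ge0$, define
$$\mathcal E(a,b)=\max_{0\le\lambda\le1}\{\lambda a+(1-\lambda^2)b\}=\begin{cases}a&\text{if }b\le a/2,\\[2pt] b+\dfrac{a^2}{4b}&\text{if }b\ge a/2.\end{cases}$$

**Theorem 2 (The random walk is least favourable).** *Fix $a>0$ and $b\ge0$. If $L\to\infty$ and $L=o(n)$, then*
$$\frac1L\log\sup_{\mathcal R_{n,1}}\mathbb P(A_n\ge aL,\ B_n\ge bL)\longrightarrow-\mathcal E(a,b).$$
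*The same limit holds when the supremum is replaced by the probability for the Gaussian random walk.*

Thus hidden variables, heavy tails, changing volatility and multiple time scales cannot improve on the exponent of the random walk, as long as the dynamics are Markov and reversible.

## 4. Checking for a trend

We say that a test has *level* $e^{-L}$ if its rejection probability is at most $e^{-L}$ for every law in $\mathcal R_{n,1}$. Theorem 2 gives a test that requires no model of the autocorrelation.

**Corollary 2.1.** *Fix $\zeta\in(0,1)$, and let $L\to\infty$ with $L=o(n)$. For all large $n$, the test that rejects when*
$$\mathcal E(A_n,B_n)\ge(1+\zeta)L\quad\text{and}\quad A_n\ge\zeta L \tag{3}$$
*has level $e^{-L}$.*

### 4.1 For a trend in AR(1) noise

Suppose that the data do have a trend:
$$X_i=x_0+\Delta\,\frac in+\xi_i, \tag{4}$$
where $(\xi_i)$ is a stationary centred Gaussian AR(1) process with unit variance and $0<k<1$. Then $\Lambda=-\log k_{\rm tot}$ is the number of correlation times in the record.

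**Theorem 3 (Optimal error exponent).** *In (4), assume that $\Lambda\to\infty$, $\Lambda=o(n)$ and $\Delta/\Lambda\to\nu\in[1,\infty)$. Put*
$$L_*=\frac14\Big(\Lambda+\frac{\Delta^2}\Lambda\Big),$$
*and let $L=cL_*$ for a fixed $c>0$.*

1. *If $c<1$ and $\zeta$ is small enough, the test (3) has level $e^{-L}$ for large $n$, and its power tends to $1$.*
2. *If $c>1$, the power of every sequence of tests of level $e^{-L}$ tends to $0$. This includes tests that depend on $x_0$, $\Delta$ and $k$.*

In this regime the smallest attainable significance level is therefore, at the exponential scale,
$$k_{\rm tot}^{1/4}\exp\Big(-\frac{\Delta^2}{4|\log k_{\rm tot}|}\Big).$$
The parameter $k_{\rm tot}$, which governs the Gaussian approximation in [GTV25], also governs how much evidence of a trend the record contains.

### 4.2 For the Mann-Kendall tau

A value of $\tau_n$ near $1$ means that the series follows some increasing curve, which may depend on the data. Theorem 1 does not cover this event. A more elementary argument gives a bound with a cruder exponent that holds for every $n$. For $0\le x\le1$ and $L>0$, put
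$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad c(L)=\int_0^1\Big(\frac L{L+I(x)}\Big)^2dx .$$

**Proposition 1.** *Let $n\ge2$. Suppose that the series belongs to $\mathcal R_{n,1}$, or is stationary Gaussian with an autocorrelation function that is convex on the non-negative lags. Then, for all $L,\varepsilon>0$,*
$$\mathbb P\big((1-\tfrac1n)\tau_n>c(L)\big)\le e^{-L},\qquad \mathbb P\big((1-\tfrac1n)\tau_n>1-\varepsilon\big)\le4e^{-(2\log2-1)/\varepsilon},$$
*and the same holds for $-\tau_n$. For the Gaussian random walk, $\mathbb P(\tau_n>1-\varepsilon)\ge e^{-(1+o(1))/\varepsilon}$ as $\varepsilon\to0$, uniformly in $n$.*

When $n\varepsilon\to\infty$, the upper and lower exponents differ by the factor $1/(2\log2-1)<2.6$. The proposition covers the Gaussian AR(1) and SMA processes of [GTV25] for all values of their parameters. Table 1 gives the resulting critical values.

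| Two-sided level | 10% | 5% | 1% |
|---|---|---|---|
| Reject if $(1-1/n)\lvert\tau_n\rvert$ exceeds | 0.892 | 0.910 | 0.935 |

*Table 1. Conservative critical values under the assumptions of Proposition 1.*

## Discussion

For reversible Markov dynamics, the probability of a very good spurious fit has an exact worst-case exponent, and for a linear fit the random walk attains it. The exponent depends on the shape of the trend through $\int|\mu'|^{2/3}$. This quantity is small when a given change is concentrated in a short period. Abrupt shifts are thus easier for persistence to imitate than steady drifts.

The results have three main limits. First, Theorems 1 to 3 describe exponents, and they do not calibrate a 5% test on a short record. Table 1 does, but its thresholds are high. Second, reversibility is a real assumption. Seasonal forcing, oscillations, and fast rises followed by slow recessions generally violate it. Third, rolling windows must be short compared with $n\sqrt\varepsilon$, so windows covering a fixed fraction of the record are excluded from Theorem 1.

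Two questions remain open. We do not know whether the random walk has exactly the worst-case exponent for the Mann-Kendall tau. We also do not know the optimal exponent in Theorem 3 when $\nu<1$.

## A. Proofs

### A.1 Other lemmas

The *normal score* of a positive continuous probability density $p$ on $\mathbb R$ is $T(c)=\Phi^{-1}(\int_{-\infty}^cp)$. It satisfies $p=\varphi(T)T'$. Part (i) below uses the midpoint argument from the transport proof of the Prékopa-Leindler inequality. See [Mau91, Tal96] for related Gaussian inequalities.

**Lemma 2 (Normal scores).** *Let $p,\tilde p$ be positive continuous densities with normal scores $T,\tilde T$.*

*(i) We have $\int\sqrt{p\tilde p}\;e^{(T-\tilde T)^2/8}\,dc\le1$.*

*(ii) Let $C$ have density $p$, let $K>0$, and put $R=\int_{\{|T|<K\}}\varphi(T(c))\,dc$. If $\Theta,\Theta'$ are real random variables and $\Theta'$ is independent of $C$, then*
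$$\Big(1-\frac{2\,\mathbb P(\Theta\ne\Theta')}{\Phi(-K)}\Big)_+R^2\le\mathbb E(C-\Theta)^2 .$$

*Proof.* (i) Put $S=(T+\tilde T)/2$. The integrand equals $\varphi(S)\sqrt{T'\tilde T'}$. This is at most $\varphi(S)S'$, whose integral is $1$.

(ii) Let a bar denote projection onto the interval $\{|T|\le K\}$, and let $l$ be the length of this interval. Since $(\varphi\circ T)'=-Tp$, integration by parts gives $R=\mathbb E[\bar C\,T(C)]$. The variable $T(C)$ is standard Gaussian, so $R^2\le\mathbb V(\bar C)$. The law of $\bar C$ has mass $\Phi(-K)$ at each endpoint, so $\mathbb V(\bar C)\ge\Phi(-K)l^2/2$. By independence,
$$\mathbb V(\bar C)\le\mathbb E(\bar C-\bar\Theta')^2\le\mathbb E(C-\Theta)^2+l^2\,\mathbb P(\Theta\ne\Theta').$$
These three inequalities give the claim. ∎

**Lemma 3 (Following a curve).** *Let $L\to\infty$ with $L=o(n)$. Let $\gamma$ be positive and continuous on $[0,1]$, let continuous functions $p_n$ converge uniformly to $p$, and put $\psi(t)=\int_0^tp_n$. Under $Q$, let*
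$$W_i=\psi(i/n)+\frac{U_i}L,\qquad U_{i+1}=\Big(1-\frac Ln\gamma(i/n)\Big)U_i+\sqrt{\frac Ln}\,G_i .$$
*Here $U_1$ is centred Gaussian with variance in $[\frac12,1]$, and the $G_i$ are independent standard Gaussian variables, independent of $U_1$. Under $P_0$, let $(W_i)$ be a random walk with $\mathcal N(0,1/(nL))$ steps and with $W_1$ uniform on $[-M/2,M/2)$, where $1\le M\le L$.*

*(i) The variances of the $U_i$ are uniformly bounded, and $\max_i|W_i|$ is bounded in $Q$-probability. For continuous $g$, in $Q$-probability,*
$$\frac1n\sum_ig(i/n)U_i\to0,\qquad\frac1n\sum_ig(i/n)U_i^2\to\int_0^1\frac g{2\gamma},\qquad L\sum_i(W_{i+1}-W_i)^2\to1 .$$

*(ii) If $\Psi_n(W)\in[0,1]$ and $\liminf\mathbb E_Q\Psi_n>0$, then*
$$\mathbb E_{P_0}\Psi_n\ge\exp\Big\{-L\int_0^1\Big(\frac{p^2}2+\frac\gamma4\Big)-o(L)\Big\}.$$

*Proof.* Put $h=L/n$ and $\gamma_i=\gamma(i/n)$. The variances satisfy $v_{i+1}=(1-h\gamma_i)^2v_i+h$. They are therefore bounded, and $\operatorname{cov}(U_i,U_j)=O(e^{-h|i-j|\min\gamma})$. Iterate the recursion over $\lfloor n/\sqrt L\rfloor$ steps, during which $\gamma$ varies by $o(1)$. This gives $v_i-1/(2\gamma_i)\to0$ uniformly in $i>n/\sqrt L$. Since $\operatorname{cov}(U_i^2,U_j^2)=2\operatorname{cov}(U_i,U_j)^2$, the two averages in (i) have variance $O(1/L)$, and their limits follow.

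Next, $\sqrt{nL}\,(W_{i+1}-W_i)=d_i+G_i$, where $d_i=\sqrt h\,(\bar p_i-\gamma_iU_i)$ and $\bar p_i$ is the mean of $p_n$ on $[i/n,(i+1)/n]$. The limits just proved give
$$\frac1L\sum_id_i^2\to\int_0^1\Big(p^2+\frac\gamma2\Big).$$
This implies the third limit in (i). The bound on $\max_i|W_i|$ follows from the Cauchy-Schwarz inequality for the $d_i$ and Kolmogorov's inequality for the $G_i$.

The event $\{|W_1|<M/2\}$ has $Q$-probability tending to $1$. On it, the logarithm of the ratio of the densities of $Q$ and $P_0$ is
$$\log(ML)+O_Q(1)+\sum_id_iG_i+\frac12\sum_id_i^2 .$$
The martingale $\sum_id_iG_i$ has variance $O(L)$. The display is thus $L\int(p^2/2+\gamma/4)+o_Q(L)$, and (ii) follows by a change of measure. ∎

The next lemma is used only for Proposition 1. For independent $Z_i$ it is contained in [SSZ20, Theorem 2].

**Lemma 4.** *Under the assumptions of Proposition 1, let $s_j=\operatorname{sgn}(X_{i+jh}-X_{i+(j-1)h})$ for $1\le j\le m$, where $i+mh\le n$. Then $\mathbb E\exp(y\sum_js_j)\le\cosh^my$ for $y\ge0$.*

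*Proof.* With $t=\tanh y$ we have $e^{ys_j}\le(1+ts_j)\cosh y$. It suffices to show that $\mathbb E\prod_j(1+ts_j)\le1$.

In the reversible case this expectation is $\langle\mathsf T^m1,1\rangle$, where $\mathsf T$ is the operator on complex $L^2(\pi)$ with kernel $[1+t\operatorname{sgn}(f(z')-f(z))]\,\Pi^h(z,dz')$. The kernel is non-negative, and the sign term is antisymmetric. By reversibility,
$$|\langle\mathsf Tg,g\rangle|\le\mathbb E\,|g(Z_1)||g(Z_{1+h})|\le\|g\|^2 .$$
Berger's power inequality [Pea66] states that if $|\langle\mathsf Tg,g\rangle|\le\|g\|^2$ for all $g$, then the same holds for every power of $\mathsf T$. This proves the claim.

In the Gaussian case, convexity makes the increments non-positively correlated. If they vanish, there is nothing to prove. Otherwise Slepian's inequality [Sle62] shows that any $j$ of them are all positive with probability at most $2^{-j}$. We conclude by expanding $\prod_j(1-t+2t\mathbf 1_{\{s_j=1\}})$. ∎

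### A.2 Proofs of the main text

**Proof of Lemma 1.** Shift the indices and the readings so that $i_0=0$. Let $G$ be standard Gaussian and independent of everything else, and put $C_i=i+\delta G$. Let $g_i$ be the density of $Z_i$ under $Q$ with respect to $\pi$, and let $\varphi_\delta$ be the $\mathcal N(0,\delta^2)$ density. Define
$$w(z)=\sum_{i=0}^mg_i(z),\qquad\rho(z,c)=\sum_{i=0}^mg_i(z)\varphi_\delta(c-i),\qquad\ell=\log\rho .$$
When $w(z)>0$, let $p_z=\rho(z,\cdot)/w(z)$. If $N$ is an independent uniform index in $\{0,\dots,m\}$, then $p_z$ is the density of $C_N$ given $Z_N=z$. Let $T_z$ be its normal score, and let $S(z,\cdot)$ be $T_z$ truncated to $[-K,K]$.

*Step 1: test functions.* We perturb the Donsker-Varadhan test function $\frac12\log\rho$ [DV75] by
$$u(z,c)=-\tfrac\lambda2S(z,c)+t\sqrt{1-\lambda^2}\,\theta(z),\qquad t\in\mathbb R .$$
For a function of $z$, let $\nabla$ denote its value at $z'$ minus its value at $z$, with $c$ fixed. Put
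$$F^\pm(z,z',c)=\tfrac12\nabla\ell\pm\nabla u-\tfrac{t^2}2(\nabla\theta)^2,$$
with $e^{F^\pm}=0$ if $w(z)w(z')=0$. By the Cauchy-Schwarz inequality, $(\nabla u)^2\le\frac14(\nabla T)^2+t^2(\nabla\theta)^2$. Since $\cosh x\le e^{x^2/2}$, we get
$$\cosh(\nabla u)\,e^{-t^2(\nabla\theta)^2/2}\le e^{(\nabla T)^2/8}.$$
The measure $\pi(dz)\Pi(z,dz')$ is symmetric, so $e^{\pm\nabla u}$ can be replaced by $\cosh(\nabla u)$ in the following integral. Lemma 2(i) then gives
$$\begin{aligned}
\iiint\rho(z,c)\,e^{F^\pm}dc\,\pi(dz)\Pi(z,dz')
&\le\iint\sqrt{w(z)w(z')}\Big(\int\sqrt{p_zp_{z'}}\,e^{(\nabla T)^2/8}dc\Big)\pi(dz)\Pi(z,dz')\\
&\le\int w\,d\pi=m+1 .
\end{aligned}\tag{A1}$$

*Step 2: the entropy inequality.* The relative entropy of a law $Q'$ with respect to a law $P'$ is at least $\mathbb E_{Q'}F+1-\mathbb E_{P'}e^F$ for every $Q'$-integrable $F$. Now $H_{i,i+1}-H_i$ is the relative entropy of $(Z_i,Z_{i+1})$ with respect to $g_i(z)\pi(dz)\Pi(z,dz')$. Adjoining $G$ to both laws does not change it. We apply the inequality to $F^+(Z_i,Z_{i+1},C_i)$ and sum over $0\le i<m$. By (A1), the exponential terms add up to at most $m+1$, so
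$$\sum_{i<m}(H_{i,i+1}-H_i)\ge\sum_{i<m}\mathbb E_QF^+(Z_i,Z_{i+1},C_i)-1 .$$
The reversed chain also has kernel $\Pi$, so likewise
$$\sum_{i<m}(H_{i,i+1}-H_{i+1})\ge\sum_{i<m}\mathbb E_QF^-(Z_{i+1},Z_i,C_{i+1})-1 .$$
All terms are integrable, because $\rho$ is bounded and $\ell(Z_i,c)\ge\log g_i(Z_i)+\log\varphi_\delta(c-i)$. Adding the two inequalities gives
$$2\sum_{i<m}J_i\ge\tfrac12\Sigma_1+\tfrac\lambda2\Sigma_2+2t\sqrt{1-\lambda^2}\,D-t^2\Gamma-2, \tag{A2}$$
where
$$\begin{aligned}
\Sigma_1&=\sum_{i<m}\mathbb E_Q\big[\ell(Z_{i+1},C_i)-\ell(Z_i,C_i)+\ell(Z_i,C_{i+1})-\ell(Z_{i+1},C_{i+1})\big],\\
\Sigma_2&=\sum_{i<m}\mathbb E_Q\big[S(Z_i,C_i)-S(Z_{i+1},C_i)+S(Z_i,C_{i+1})-S(Z_{i+1},C_{i+1})\big].
\end{aligned}$$

*Step 3: the sum $\Sigma_1$.* The function $c\mapsto\ell(z,c)+c^2/(2\delta^2)$ is the logarithm of a non-negative combination of the functions $e^{ic/\delta^2}$, $0\le i\le m$. It is therefore convex and non-decreasing. Group the terms of $\Sigma_1$ according to the state they contain.

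Each $Z_i$ with $0<i<m$ contributes a second difference of $\ell(Z_i,\cdot)$, which is at least $-1/\delta^2$. The state $Z_0$ contributes
$$\mathbb E_Q[\ell(Z_0,\delta G+1)-\ell(Z_0,\delta G)]\ge-\frac{\mathbb E(2\delta G+1)}{2\delta^2}=-\frac1{2\delta^2}.$$
By reflection, the same bound holds for $Z_m$. Hence $\Sigma_1\ge-m/\delta^2$.

*Step 4: the sum $\Sigma_2$.* Grouping in the same way and using $|S|\le K$ at the ends, we find
$$\Sigma_2\ge(m+1)\,\mathbb E_Q\big[S(Z_N,C_N+1)-S(Z_N,C_N-1)\big]-4K .$$
Put $O_z=\{|T_z|<K\}$ and $R_z=\int_{O_z}\varphi(T_z)\,dc$. Given $Z_N=z$, the expectation equals
$$\int_{-1}^1\int_{O_z}\frac{p_z(c)\,p_z(c-y)}{\varphi(T_z(c))}\,dc\,dy\ \ge\ \frac1{R_z}\int_{-1}^1\Big(\int_{O_z}\sqrt{p_z(c)p_z(c-y)}\,dc\Big)^2dy .$$
The density $p_z$ is a mixture of translates of $\varphi_\delta$. The Cauchy-Schwarz inequality over its components gives
$$\int_{\mathbb R}\sqrt{p_z(c)p_z(c-y)}\,dc\ge e^{-y^2/(8\delta^2)} .$$
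The part of this integral outside $O_z$ is at most $(2\Phi(-K))^{1/2}\le e^{-K^2/4}$. Therefore
$$\Sigma_2\ge2(m+1)\big(e^{-1/(8\delta^2)}-e^{-K^2/4}\big)_+^2\,\mathbb E_Q[1/R_{Z_N}]-4K .$$

Given $Z_N$, the variable $\Theta'_N$ is independent of $(N,G)$, and hence of $C_N$. Put
$$Y=\Big(1-\frac{2\,Q(\Theta_N\ne\Theta_N'\mid Z_N)}{\Phi(-K)}\Big)_+\le1 .$$
Lemma 2(ii), applied conditionally on $Z_N$, gives $\mathbb E_Q[YR_{Z_N}^2]\le\sigma^2+\delta^2$. By the Jensen and Hölder inequalities,
$$\Big(1-\frac{2\chi}{\Phi(-K)}\Big)_+\le\mathbb E_QY\le\big(\mathbb E_Q[1/R_{Z_N}]\big)^{2/3}(\sigma^2+\delta^2)^{1/3}.$$
Thus $\Sigma_2\ge2(m+1)\omega/\sqrt{\sigma^2+\delta^2}-4K$. We insert the bounds on $\Sigma_1$ and $\Sigma_2$ in (A2) and take $t=\sqrt{1-\lambda^2}\,D/\Gamma$. This gives (2). ∎

**Proof of Theorem 1, upper bound.** All error terms below are uniform in the chain and in $f$. Write $\mu_i=\mu(i/n)$, let $s_n\to s(\mu)$ be the empirical standard deviation of the $\mu_i$, and put $\|x\|_n^2=\frac1n\sum_ix_i^2$. Let
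$$\eta=s_n\sqrt{\varepsilon/(1-\varepsilon)},$$
so that $\eta\to0$, $n\eta\to\infty$ and $q=o(n\eta)$.

*Step 1: removing the intercept and the amplitude.* If $r_n(\mu)^2\ge1-\varepsilon$, the least-squares coefficients of $X$ on $(1,\mu)$ satisfy $\hat\beta\ne0$ and $\|(X-\hat\alpha)/\hat\beta-\mu\|_n\le\eta$. Round them to the countable grid
$$\beta\in\{\pm(1+\eta^2)^j:j\in\mathbb Z\},\qquad\alpha\in\eta^2\beta\,\mathbb Z .$$
The event is then covered by the events
$$E_{\alpha\beta}=\{\|Y-\mu\|_n\le\eta'\},\qquad Y=(X-\alpha)/\beta,$$
for a deterministic $\eta'=\eta+O(\eta^2)$.

Fix $0<x<y<1$ such that $\mu$ is non-constant on $[0,x]$ and on $[y,1]$. Put $u=\lfloor xn\rfloor$ and $u'=\lceil yn\rceil$. The event $E_{\alpha\beta}$ is contained in both
$$E'_{\alpha\beta}=\Big\{\sum_{i\le u-q+1}(Y_i-\mu_i)^2\le n\eta'^2\Big\}\quad\text{and}\quad E''_{\alpha\beta}=\Big\{\sum_{i\ge u'}(Y_i-\mu_i)^2\le n\eta'^2\Big\}.$$
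These depend only on $(Z_i)_{i\le u}$ and on $(Z_i)_{i\ge u'}$, respectively.

A given path lies in $O(\eta^{-2})$ of the events $E'_{\alpha\beta}$. Indeed, let $(\alpha_0,\beta_0)$ be its least-squares coefficients over $i\le u-q+1$. Those of $Y-\mu$ are then $(\alpha_0-\alpha)/\beta$ and $\beta_0/\beta-1$. Both are $O(\eta)$ on $E'_{\alpha\beta}$, because the normalized Gram matrix of $(1,\mu)$ on this range has a positive definite limit. This leaves $O(1/\eta)$ values of $\beta$, and $O(1/\eta)$ values of $\alpha$ for each. The same argument applies to $E''_{\alpha\beta}$.

If $P(E_{\alpha\beta})>0$, let $Q=P(\,\cdot\mid E_{\alpha\beta})$, and let $\mathcal H_{\alpha\beta}$ be the left side of (1). We have
$$H=-\log P(E_{\alpha\beta}),\qquad H_{\le u}\ge-\log P(E'_{\alpha\beta}),\qquad H_{\ge u'}\ge-\log P(E''_{\alpha\beta}).$$
Hence $P(E_{\alpha\beta})\le\sqrt{P(E'_{\alpha\beta})P(E''_{\alpha\beta})}\;e^{-\mathcal H_{\alpha\beta}}$. Summing with the Cauchy-Schwarz inequality gives
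$$P\Big(\bigcup E_{\alpha\beta}\Big)\le O(\eta^{-2})\exp\Big(-\inf_{\alpha,\beta}\mathcal H_{\alpha\beta}\Big). \tag{A3}$$
It remains to bound $\mathcal H=\mathcal H_{\alpha\beta}$ from below. We may assume that $\mathcal H\le\kappa(\mu)/\sqrt\varepsilon$.

*Step 2: reading the time.* Fix finitely many disjoint closed intervals $I_j\subset(x,y)$ of positive length, with $|\mu'|\ge d_j>0$ on $I_j$. Let $n_j\sim n|I_j|$ be the number of indices with $i/n\in I_j$. Extend the inverse of $\mu|_{I_j}$ to a $1/d_j$-Lipschitz function $h_j$ on $\mathbb R$, and put $\Theta_i=nh_j(Y_i)$ on this block.

Let $e_j^2$ be the average of $\mathbb E_Q(Y_i-\mu_i)^2$ over the block. The timing error $\sigma_j$ of Lemma 1 then satisfies
$$\sigma_j\le ne_j/d_j,\qquad\text{and}\qquad\sum_j\frac{n_j}n\,e_j^2\le\eta'^2 .$$

By convexity, the conditional relative entropy of $(Z_{i+1},\dots,Z_{i+q-1})$ given $Z_i$ is at most $H_{\le i+q-1}-H_{\le i}$. The sum of these quantities over $u\le i\le n$ is at most
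$$q(H-H_{\le u})\le2q\mathcal H=O(q/\eta).$$
Conditionally on $Z_i$, take a maximal coupling of $\Theta_i$ with a variable $\Theta_i'$ that has the conditional law of $\Theta_i$ under $P$. By stationarity, this law does not depend on $i$ within a block. Pinsker's inequality shows that the average mismatch probability satisfies
$$\chi_j=O\big(\sqrt{q/(n\eta)}\big)=o(1).$$

*Step 3: adding the costs.* Take $\delta=(n\eta)^{3/4}$. Let $K\to\infty$ so slowly that $K=o(1/\eta)$ and $\sqrt{q/(n\eta)}=o(\Phi(-K))$. Then $\omega\to1$, $\delta/n=o(\eta)$ and $n/\delta^2=o(1/\eta)$. Apply Lemma 1 with $\lambda=1$ and $\theta=0$ to each block. Inequality (1) and Hölder's inequality give
$$\mathcal H\ge\frac{1-o(1)}2\sum_j\frac{n_j}n\,\frac{d_j}{\sqrt{e_j^2+(d_j\delta/n)^2}}-o(1/\eta)\ge\frac{1-o(1)}{2\eta}\Big(\sum_j|I_j|\,d_j^{2/3}\Big)^{3/2}.$$
We can choose $x$ and $y$ so that the integrals of $|\mu'|^{2/3}$ over $[0,x]$ and $[y,1]$ are positive but arbitrarily small. Lower Riemann sums then bring $\sum_j|I_j|d_j^{2/3}$ arbitrarily close to $\int_0^1|\mu'|^{2/3}$. Since $\eta\sim s(\mu)\sqrt\varepsilon$, the upper bound follows from (A3). ∎

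**Proof of Theorem 1, lower bound.** Fix $\zeta>0$ and put $a(t)=(|\mu'(t)|+\zeta)^{2/3}$. Apply Lemma 3 with
$$p_n=p=\sqrt a,\qquad\gamma=2a,\qquad M=\psi(1)+1,\qquad L=\frac{(1+\zeta)(\int_0^1a)^{1/2}}{2s(\mu)\sqrt\varepsilon}.$$
Extend $\mu\circ\psi^{-1}$ to an $M$-periodic $C^1$ function $g$, and put $X_i=g(W_i)$. Under $P_0$ this series belongs to $\mathcal R_{n,1}\subset\mathcal R_{n,q}$.

The derivative $g'$ is bounded and uniformly continuous. Hence $L(X_i-\mu_i)-(\mu'/p)(i/n)\,U_i\to0$ in $L^2(Q)$, uniformly in $i$. Lemma 3(i) gives, in $Q$-probability,
$$L^2\|X-\mu\|_n^2\to\int_0^1\frac{\mu'^2}{4a^2}\le\frac14\int_0^1a .$$
Since $1-r_n(\mu)^2\le\|X-\mu\|_n^2/s_n^2$, we get $Q(r_n(\mu)^2\ge1-\varepsilon)\to1$. By Lemma 3(ii), the probability of this event under $P_0$ is at least $\exp\{-L\int_0^1a-o(L)\}$. We conclude by letting $\zeta\to0$. ∎

**Proof of Theorem 2.** For the upper bound take $q=1$, $\mu(t)=t$ and $\varepsilon/(1-\varepsilon)=3/(aL)^2$, so that $\eta\sim1/(2aL)$. The case $b=0$ follows from Theorem 1, so let $b>0$.

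Repeat Step 1 above with $x<1/4$ and $y=1-x$, after intersecting each $E_{\alpha\beta}$ with $\{B_n\ge bL\}$. The bound (A3) still holds. The statistic $B_n$ is invariant under affine maps, so $Q$-almost surely
$$\sum_i(Y_{i+1}-Y_i)^2\le\frac{6(s_n+\eta')^2}{bL}=\frac{1+o(1)}{2bL}.$$
By averaging, there are indices $i_0\in(xn,2xn]$ and $i_0+m\in[(1-2x)n,(1-x)n)$ at which $\mathbb E_Q(Y_i-\mu_i)^2=O(\eta^2)$. Apply Lemma 1 between them, with $\theta=n(f-\alpha)/\beta$ and $\Theta_i=\Theta_i'=\theta(Z_i)$. Then
$$m\ge(1-4x)n,\qquad\sigma^2\le\frac{n^2\eta'^2}{1-4x},\qquad D\ge(1-4x-o(1))n,\qquad\Gamma\le\frac{(1+o(1))n^2}{2bL}.$$
With $\delta$ and $K$ as in Step 3, we obtain
$$\mathcal H\ge(1-4x)^2\{\lambda a+(1-\lambda^2)b\}L-o(L).$$
Maximizing over $\lambda$ and letting $x\to0$ proves the upper bound. By Example 3, it also holds for the random walk.

For the lower bound fix $a'>a$ and $b'>b$. Apply Lemma 3 with $M=1$ and the constants $p=\sqrt{2b'}$ and $\gamma=a'^2/b'$, and take $X=W$. Under $Q$, the fitted slope against $i/n$ tends to $p$, and the residual mean square is asymptotic to $1/(2\gamma L^2)$. Therefore
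$$A_n/L\to p\sqrt{\gamma/2}=a',\qquad B_n/L\to p^2/2=b' \tag{A4}$$
in $Q$-probability. Both statistics are invariant under changes of location and scale. Lemma 3(ii) shows that the probability for the Gaussian random walk is at least
$$\exp\Big\{-L\Big(b'+\frac{a'^2}{4b'}\Big)-o(L)\Big\}.$$
The infimum of $b'+a'^2/(4b')$ over $a'>a$ and $b'>b$ is $\mathcal E(a,b)$. Example 3 transfers this lower bound to the supremum. ∎

**Proof of Corollary 2.1.** The function $\mathcal E$ is continuous, non-decreasing in each variable and homogeneous of degree one. It also satisfies $\mathcal E(a,b)\ge\max(a,b)$. On the event (3), truncate $A_n/L$ and $B_n/L$ at $1+\zeta$, and round them down to a sufficiently fine fixed grid. This covers (3) by finitely many events $\{A_n\ge aL,\ B_n\ge bL\}$ with $a>0$ and $\mathcal E(a,b)>1$. Theorem 2 applies to each. ∎

**Proof of Theorem 3.** Put $L_0=n(1-k)\sim\Lambda$ and $U_i=\xi_i/\sqrt{1+k}$. Then (4) reads $X_i=x_0+L_0\sqrt{1+k}\,W_i$, where $W$ has the law $Q$ of Lemma 3 with $L_0$ in place of $L$, with $\gamma=1$, and with
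$$p_n=\frac\Delta{L_0\sqrt{1+k}}\to\frac\nu{\sqrt2}.$$
As in (A4), $A_n/\Lambda\to\nu/2$ and $B_n/\Lambda\to\nu^2/4$ in probability. Since $\nu\ge1$, we have $\mathcal E(\nu/2,\nu^2/4)=(1+\nu^2)/4$. Hence $\mathcal E(A_n,B_n)/L_*\to1$, and $A_n/L_*$ has a positive limit. Together with Corollary 2.1, this proves part 1.

For part 2 take $M=L_0$, and let $[w]$ be the representative of $w$ modulo $M$ in $[-M/2,M/2)$. Under $P_0$, the series $x_0+L_0\sqrt{1+k}\,[W_i]$ belongs to $\mathcal R_{n,1}$. Given a possibly randomized test of level $e^{-L}$, let $\Psi_n(W)$ be its rejection probability on this series. Then $\mathbb E_{P_0}\Psi_n\le e^{-cL_*}$.

By Lemma 3(i), $[W_i]=W_i$ for all $i$ with $Q$-probability tending to $1$. The power of the test is thus $\mathbb E_Q\Psi_n+o(1)$. If it stayed bounded away from $0$ along a subsequence, Lemma 3(ii) would give $\mathbb E_{P_0}\Psi_n\ge e^{-(1+o(1))L_*}$ along that subsequence. This contradicts $c>1$. ∎

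**Proof of Proposition 1.** We split the sum into simpler sums, following Hoeffding's treatment of U-statistics [Hoe63]. For a bounded variable $Y$, put
$$\mathcal Q(Y)=\inf_{y>0}\frac{L+\log\mathbb Ee^{yY}}y .$$
Markov's inequality gives $\mathbb P(Y>\mathcal Q(Y))\le e^{-L}$. Hölder's inequality, with $1/y=1/y_1+1/y_2$, shows that $\mathcal Q$ is subadditive.

The sum $S_h=\sum_i\operatorname{sgn}(X_{i+h}-X_i)$ splits into $h$ sums along arithmetic progressions, with $n-h$ terms in total. By Lemma 4, $\mathcal Q(S_h)\le n\,g(h/n)$, where
$$g(u)=\inf_{y>0}\frac{uL+(1-u)\log\cosh y}y .$$
The function $g$ is concave and non-negative on $[0,1]$, so $\sum_{h=1}^{n-1}g(h/n)\le n\int_0^1g$. Since $I$ is the Legendre transform of $\log\cosh$, we have, for $u<1$,
$$g(u)=(1-u)\sup\{x\in[0,1]:I(x)\le Lu/(1-u)\}.$$
Fubini's theorem gives $2\int_0^1g=c(L)$. As $(1-1/n)\tau_n=2n^{-2}\sum_hS_h$, the first bound follows. Replacing $X$ by $-X$ treats $-\tau_n$.

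Next, $1-c(L)=\int_0^1I(x)\,b(I(x))\,dx$, where $b(v)=(2L+v)/(L+v)^2$ is decreasing and convex. We have
$$I\le\log2,\qquad\int_0^1I=\log2-\frac12,\qquad\int_0^1I^2=\log^22-\log2+\frac56-\frac{\pi^2}{18}<\frac38\int_0^1I .$$
Since $b(\log2)\ge2/(L+2\log2)$, we get $1-c(L)\ge(2\log2-1)/(L+2\log2)$. Taking $L=(2\log2-1)/\varepsilon-2\log2$ gives the second bound, which is trivial if this number is not positive. Jensen's inequality also gives $1-c(L)\ge(\log2-\frac12)\,b(3/8)$. The values $L=\log20$, $\log40$ and $\log200$ yield Table 1.

Finally, fix $\zeta>0$. Under $Q$, let the steps of the walk be $\mathcal N(d,1)$, with $d>0$ and $(n-1)d^2=2(1+\zeta)/\varepsilon$. Then
$$\mathbb E_Q(1-\tau_n)\le\frac4{n-1}\int_0^\infty\Phi(-d\sqrt h)\,dh=\frac2{(n-1)d^2}=\frac\varepsilon{1+\zeta},$$
so $Q(\tau_n>1-\varepsilon)\ge\zeta/(1+\zeta)$. Under $Q$, the log-likelihood ratio with respect to the centred walk is Gaussian, with mean $(1+\zeta)/\varepsilon$ and variance $2(1+\zeta)/\varepsilon$. A change of measure gives $\mathbb P(\tau_n>1-\varepsilon)\ge e^{-(1+\zeta+o(1))/\varepsilon}$, uniformly in $n$. We conclude by letting $\zeta\to0$. ∎
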